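# A Short Proof of the Regret Bound for Bandits with Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit problem with betting, a learner spreads $K$ coins over the arms in every round and sees one sample from each arm it has bet on. Niculescu-Mizil (2009) gave a two-phase algorithm for this problem with regret $\mathcal O(K+\ln T)$. We give a short proof of that theorem, with the same algorithm and constants, in which one estimate controls both phases. The only external result used is Hoeffding's inequality.

## 1. Introduction

A gambler faces $N$ slot machines with unknown payoff distributions and must stake $K$ coins in each of $T$ rounds. Raising the stake on a machine multiplies its payoff but reveals nothing more about it. The gambler's regret is the expected shortfall relative to staking everything on the best machine throughout. The case $K=1$ is the classical problem of Lai and Robbins (1985).

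Following UCB1 (Auer et al., 2002) with the whole budget gives a regret bound of $\mathcal O(K\ln T)$. Niculescu-Mizil (2009) improved this to $\mathcal O(K+\ln T)$, where the constants depend on the mean payoffs. That algorithm first places single coins on arms that may still be optimal, and then places any remaining coins on the empirical leader.

In this paper we show that the two phases need only one probabilistic estimate. Fix a suboptimal arm. Call a round good if the best arm's upper confidence bound is valid and each of these two arms, *if it is played in that round*, is accurately estimated. In a good round, a bet on the suboptimal arm would force the best arm to be played too. Both estimates would then be accurate, which rules out the bet. It remains to count the rounds that are not good. We do this once, with a parameter for the width of the confidence intervals. The parameter is $\ln T$ for the first phase and $0$ for the second.

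## 2. Related work

The model, algorithm and theorem are due to Niculescu-Mizil (2009), whose proof is the only earlier one we know. It bounds four quantities separately. Two are kinds of first-phase play, each handled by a triple sum in the manner of Auer et al. (2002), and one of them also needs a comparison between the sample counts of two arms. The third counts second-phase mistakes, by splitting the gap at its midpoint and applying the Azuma–Hoeffding inequality. The fourth counts the rounds in which the best arm is dominated, by a union bound over all arms. We keep the midpoint, but need no classification of first-phase plays, comparison of sample counts, triple sum or union bound over all arms.

Our counting tools are standard. Garivier and Cappé (2011, Section 6) set aside the rounds in which the best arm's index is too low, and index the remaining plays by sample size. Our estimate (4) is a two-sided variant of Lemma 8.2 of Lattimore and Szepesvári (2020), with a cruder constant. Proutiere and Wang (2019), following Combes et al. (2015), bound the cost of greedy play in another multiple-play model by counting plays made with inaccurate estimates. What we add is the reduction of both phases of the betting algorithm to one such count. None of these results is assumed below.

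## 3. Main Result

The rewards are independent, and those of arm $j$ have a fixed distribution with mean $\mu_j$. They lie in $[0,1]$, the normalization implicit in the original paper. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$. Since bets are placed before the rewards are drawn, the regret is

$$R(T)=\sum_{i=2}^N\Delta_i\,\mathbb E[\text{number of coins bet on arm } i \text{ in rounds }1,\dots,T].$$

At the start of round $t$, let $n_j$ be the number of samples seen from arm $j$, and let $\hat\mu_j$ be their average. Put

$$ub_j=\hat\mu_j+\sqrt{\frac{2\ln t}{n_j}},\qquad lb_j=\hat\mu_j-\sqrt{\frac{2\ln t}{n_j}}.$$

If $n_j=0$, take $ub_j=+\infty$, $lb_j=-\infty$ and any real value for $\hat\mu_j$. Thus $lb_j<\hat\mu_j<ub_j$ always holds. Ties are broken arbitrarily.

> **Algorithm 1** (Niculescu-Mizil, 2009). In each round $t=1,\dots,T$:
>
> **Phase 1.** Let $A_t=\{i: ub_i>lb_j\text{ for all }j\}$. Let $S_t$ consist of the $\min(K,|A_t|)$ arms of $A_t$ with the largest upper bounds. Each arm of $S_t$ gets one coin.
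>
> **Phase 2.** If $|A_t|<K$, the other $K-|A_t|$ coins go to the *leader*, an arm maximizing $\hat\mu_j$.
>
> **Update.** Record one new sample from each arm of $S_t$.

The leader $\ell$ lies in $A_t$, because $ub_\ell>\hat\mu_\ell\ge\hat\mu_j>lb_j$ for all $j$. So whenever Phase 2 takes place, it uses at most $K-1$ coins and $\ell\in A_t=S_t$. In particular, $S_t$ is exactly the set of arms played in round $t$.

**Theorem 1.** *For all $K,T\ge1$, Algorithm 1 satisfies*

$$R(T)\le \ln T\sum_{i=2}^N\frac{40}{\Delta_i}+\left(2+\frac{2\pi^2}{3}\right)\sum_{i=2}^N\Delta_i+(K-1)\sum_{i=2}^N\left(\frac{16}{\Delta_i}+\frac{\pi^4}{90}\right).$$

**Proof.** Fix an arm $i\ge2$. Write $\Delta=\Delta_i\le1$ and $m=(\mu_1+\mu_i)/2$. For $a\ge0$, call round $t$ *$a$-good* if $ub_1\ge\mu_1$ and every $j\in\{1,i\}\cap S_t$ satisfies

$$n_j\ge1\quad\text{and}\quad|\hat\mu_j-\mu_j|+\sqrt{\frac{2a}{n_j}}<\frac\Delta2. \tag{1}$$

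Let $B(a)$ be the number of rounds $t\le T$ that are not $a$-good.

**Regret in Phase 1.** Suppose that $i\in S_t$ in a $(\ln T)$-good round $t\le T$. By (1), $ub_i<m<ub_1$. Having a larger upper bound than arm $i$, arm 1 also belongs to $A_t$ and is selected ahead of $i$. So (1) applies to arm 1 and gives $lb_1>m>ub_i$, contradicting $i\in A_t$. Hence arm $i$ gets at most $B(\ln T)$ coins in Phase 1.

**Regret in Phase 2.** Suppose that arm $i$ gets the remaining coins in a $0$-good round. Then $i\in S_t$, so $\hat\mu_i<m$ by (1). Since $i$ is the leader, $lb_j<\hat\mu_i<m<ub_1$ for all $j$, and therefore $1\in A_t=S_t$. So (1) applies to arm 1 and gives $\hat\mu_1>m>\hat\mu_i$, contradicting the choice of leader. Hence arm $i$ gets at most $(K-1)B(0)$ coins in Phase 2.

**Counting the rounds that are not good.** We show that, for every $a\ge 0$,

$$\mathbb E[B(a)]\le 1+\frac{32a+16}{\Delta^2}. \tag{2}$$

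We may draw an infinite i.i.d. sequence of rewards for each arm in advance, and reveal its next term whenever the arm is played. Let $\bar X_{j,s}$ be the average of the first $s$ terms for arm $j$, and let $Y_{j,s}=2s(\bar X_{j,s}-\mu_j)^2$. Hoeffding's (1963) inequality states that $\mathbb P[|\bar X_{j,s}-\mu_j|\ge\varepsilon]\le2e^{-2s\varepsilon^2}$ for each fixed $s\ge1$ and $\varepsilon>0$. Thus

$$\mathbb P[Y_{j,s}\ge x]\le\min(1,2e^{-x})\qquad\text{for all real }x. \tag{3}$$

If $ub_1<\mu_1$ in round $t$, then $Y_{1,s}\ge4\ln t$ for some $1\le s<t$. By (3), the expected number of such rounds is at most

$$\sum_{t\ge2}(t-1)\,2t^{-4}\le\int_1^\infty2x^{-3}\,dx=1.$$

If arm $j\in\{1,i\}$ violates (1) with $n_j=s\ge1$, then $(u+v)^2\le2u^2+2v^2$ gives $\Delta^2/4\le(Y_{j,s}+4a)/s$. Each value of $n_j$, including $0$, occurs in at most one round in which $j$ is played. So the expected number of rounds in which $j$ is played and violates (1) is at most

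$$\begin{aligned}
1+\sum_{s\ge1}\mathbb P\left[Y_{j,s}\ge\frac{s\Delta^2}{4}-4a\right]
&\le1+\frac4{\Delta^2}\int_{-4a}^\infty\min(1,2e^{-x})\,dx\\
&=1+\frac{4(4a+\ln2+1)}{\Delta^2}\;\le\;\frac{16a+8}{\Delta^2}.
\end{aligned} \tag{4}$$

The first inequality holds because the bound in (3) is nonincreasing in $x$, and the last because $\Delta^2+4\ln2<4$. Adding (4) for $j=1$ and $j=i$ to the count of rounds with $ub_1<\mu_1$ proves (2).

**Adding up.** Arm $i$ contributes at most $\Delta\,\mathbb E[B(\ln T)]+(K-1)\Delta\,\mathbb E[B(0)]$ to the regret. If $T\ge8$, we use (2) with $16\le8\ln T$. If $T\le7$, we use $B(\ln T)\le7<2+2\pi^2/3$. In both cases,

$$\Delta\,\mathbb E[B(\ln T)]\le\frac{40\ln T}{\Delta}+\left(2+\frac{2\pi^2}3\right)\Delta.$$

Finally, (2) and $\Delta\le1<\pi^4/90$ give

$$\Delta\,\mathbb E[B(0)]\le\frac{16}\Delta+\frac{\pi^4}{90}.$$

Summing over $i\ge2$ completes the proof. ■

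## 4. Conclusions

Both phases of Algorithm 1 are governed by the one estimate (2). The second phase ignores the confidence widths, so it corresponds to $a=0$. This is why the factor $K-1$ never multiplies $\ln T$. The last step of the proof serves only to recover the original constants. Using (2) directly gives, for all $K,T\ge1$,

$$R(T)\le\sum_{i=2}^N\left(\frac{32\ln T+16K}{\Delta_i}+K\Delta_i\right),$$

which is smaller than the bound of Theorem 1 whenever $T\ge8$.

Niculescu-Mizil (2009) also asked about the gap between this linear dependence on $K$ and a lower bound logarithmic in $K$. The linear dependence cannot be avoided. With two arms, any algorithm places at least $K/2$ coins in expectation on one of them in the first round, before it has seen a reward. If that arm is the worse one, the regret is already at least $K\Delta_2/2$.
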